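\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1N\sum_i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Factions in the large population limit of games with a hard threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the large population limit of open-loop Nash equilibria for a class of stochastic games with quadratic control cost. The terminal cost is linear in a player's state and depends discontinuously on the barycenter of the other players. When the barycenter is driven to a jump of monotone type, strictly inside its rarefaction fan, the equilibria converge, but not to the classical mean field equilibrium. Their limit is the unique equilibrium of a different mean field game, whose terminal cost is an explicit Gibbs average. In dimension one we identify the limit for every bounded coupling with one-sided limits and all but countably many initial barycenters. As the noise vanishes, the population splits into factions. For nonlinear costs and a threshold on a nonlinear statistic, under smoothness and a transversality condition, we identify the effective terminal condition. We deduce that the players never agree in the limit on an intermediate probability of crossing the threshold.
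\end{abstract}

\maketitle

\section{Introduction}

Mean field games \cite{LL07,HMC06} are meant to describe the Nash equilibria of symmetric games with many players. When the costs are continuous in the distribution of players, this is well understood. Limit points of open-loop equilibria are weak mean field equilibria \cite{Lac16,Fis17}, and smooth monotone games converge with a rate \cite{CDLL19}. In linear-quadratic models with several mean field equilibria, the selected ones have been identified by Delarue and Foguen Tchuendom \cite{DFT20} and by Cecchin and Dianetti \cite{CD26}, again for continuous couplings.

Many natural couplings are discontinuous. A typical example is a penalty charged only if total emissions exceed a cap. The usual remedy at the mean field level is to fill in the jump: the population ends exactly at the cap, and all players face the same intermediate price. In the scalar models of Graber and M\'esz\'aros \cite{GM24}, this price is the value of an entropy solution inside a rarefaction fan.

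Graber \cite{Gra25} observed that deterministic $N$-player games with a discontinuous coupling can have anomalous equilibria, in which two factions hold opposite expectations. He proposed to discard these, and to select among the rest by a ``trembling hand'' perturbation in which all players share one forecast. He then asked whether the entropy solutions of the true $N$-player system converge to the mean field limit \cite[Section 5]{Gra25}.

In this paper we let each player keep her own forecast. In the model of \cite[Section 2.3]{Gra25}, the trembling hand system is then exactly the open-loop Nash system of a stochastic game. We show that inside a rarefaction fan \emph{its unique solution converges to the equilibrium of a different mean field game}, which we compute. This happens even for monotone couplings and nondegenerate noise. Small trembles select factions instead of removing them, so Graber's question has a negative answer for discontinuous data.

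The mechanism is the following. The players' feedback cancels the usual $\sqrt N$ fluctuations, and the \emph{sum} of the terminal states ends at distance $O(1)$ from the threshold. Each player therefore remains pivotal: whether the others have crossed the threshold depends, to leading order, on her own position. The overshoot is decided in a terminal time layer of length $1/N$. Its law is a Gibbs measure, and averaging over it gives the new terminal cost.

Several earlier results are related. Campi and Fischer \cite{CF18} give a degenerate game with absorption in which a mean field equilibrium does not yield approximate Nash equilibria. Nutz, San Martin and Tan \cite{NSMT20} find mean field equilibria that are not limits. Accumulation of mass at a cap appears in the emission models of \cite{CDET13}. In the physics of minority games, it is known that an agent's impact on the aggregate can matter for large $N$ \cite{CMZ00}, and that populations can segregate into extremes \cite{JHJL99}. A different notion of trembling hand perfection is studied in \cite{CDZ26}. To our knowledge, the limit game found here is new.

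Section \ref{sec:uniq} treats the $N$-player game and the limit game. The main results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:proof1}--\ref{sec:proof3}. Section \ref{sec:conclusion} lists open questions.

\subsection{The setting}

Fix $T>0$ and $\eps\in(0,1]$, and put $\nu=\eps^2$. Time runs forward. Let $W^1,\dots,W^N$ be independent Brownian motions in $\R^d$, let $(\cF_t)$ be their augmented filtration, and write $\E_t=\E[\,\cdot\mid\cF_t]$. Player $i$ chooses a square integrable $(\cF_t)$-progressive control $\alpha^i$, and her state is
\[
X^i_t=x_i+\int_0^t\alpha^i_s\,ds+\eps W^i_t .
\]
Let $m^N_t=\avg\delta_{X^i_t}$. The points $x_i=x_i^N$ are deterministic, and we always assume $W_2(m^N_0,m)\to0$ for some $m\in\mathscr P_2(\R^d)$, whose barycenter is denoted $\bar x$. Given a bounded Borel map $f:\R^d\to\R^d$, player $i$ minimizes
\begin{equation}\label{cost}
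J_i=\E\Big[\frac12\int_0^T|\alpha^i_t|^2dt+\Sigma_i\cdot X^i_T\Big],
\qquad
\Sigma_i=f\Big(\frac1{N-1}\sum_{j\ne i}X^j_T\Big).
\end{equation}
As in \cite{CDLL19,DFT20,Gra25}, each player is excluded from the average she faces. This convention matters here.

All equilibria are open-loop, so $\Sigma_i$ is unaffected by a deviation of player $i$. Up to a term independent of $\alpha^i$, we have $J_i=\E\int_0^T(\frac12|\alpha^i_t|^2+\E_t\Sigma_i\cdot\alpha^i_t)\,dt$. Hence Nash equilibria are exactly the solutions of
\begin{equation}\label{nash}
dX^i_t=-\sigma^i_t\,dt+\eps\,dW^i_t,\qquad \sigma^i_t=\E_t\Sigma_i .
\end{equation}
We call $\sigma^i_t$ the \emph{forecast} of player $i$. By Girsanov's theorem the terminal states have a joint density, so the values of $f$ on null sets are irrelevant.

\subsection{Notations and basic facts}

A bar denotes an average over players, as in $\bar X_t=\avg X^i_t$. We write $M_2(\mu)$ for the second moment, $W_p$ for the Wasserstein distances, and $H$ for relative entropy. The total variation norm is $\|\cdot\|$, so that Pinsker's inequality reads $\|\rho-q\|^2\le2H(\rho|q)$.

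We use the Cole--Hopf formula and its entropic form \cite{Fol85,BD98,Leh13}. Let $B$ be a Brownian motion in a Euclidean space, with respect to any filtration. Let $\kappa,\tau>0$, let $G$ be $L$-Lipschitz, and let $\gamma_x$ be the law of $x+\sqrt\kappa B_\tau$. Put
\[
v(t,x)=-\kappa\log\E\exp\big(-G(x+\sqrt\kappa B_{\tau-t})/\kappa\big).
\]
\begin{itemize}
\item[(F1)] $v$ is the value function for running cost $\frac12|\alpha|^2$ and terminal cost $G$, and $|Dv|\le L$. The unique optimal process solves $dY=-Dv(t,Y)dt+\sqrt\kappa\,dB$, and $Dv(t,Y_t)$ is a martingale. Started from $x$, $Y$ is a mixture of Brownian bridges whose endpoint has law proportional to $e^{-G/\kappa}\gamma_x$. This law minimizes $\int G\,d\rho+\kappa H(\rho|\gamma_x)$, and the minimum is $v(0,x)$.
\item[(F2)] If $DG$ is Lipschitz, then $|D^2v|\le\operatorname{Lip}(DG)+L^2/\kappa$.
\item[(F3)] If $p$ is bounded and progressive, the law $\rho$ of $x-\int_0^\tau p\,dt+\sqrt\kappa B_\tau$ satisfies $\kappa H(\rho|\gamma_x)\le\frac12\E\int_0^\tau|p|^2dt$.
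\end{itemize}
The field $U=Dv$ solves the Burgers system $\partial_tU+\frac\kappa2\Delta U-(U\cdot D)U=0$. If $U$ is any solution of this system, $p$ is a martingale and $dX=-p\,dt+\sqrt\kappa\,dB$, then It\^o's formula shows that $R_t=p_t-U(t,X_t)$ satisfies
\begin{equation}\label{lin}
dR_t=DU(t,X_t)R_t\,dt+d(\text{local martingale}).
\end{equation}

Next, let $\cA$ be convex and coercive on a space of dimension at most $d$, and let $q\propto e^{-\cA/\kappa}$ be a probability density. If $\theta_0$ is a minimizer and $\phi=\cA-\min\cA$, then $\phi(\theta_0+z/2)\le\phi(\theta_0+z)/2$. Hence $\int e^{\phi/2\kappa}dq\le2^d$, and the entropy inequality gives, for every probability measure $\rho$,
\begin{equation}\label{conc}
\int(\cA-\min\cA)\,d\rho\le2\kappa H(\rho|q)+2d\kappa .
\end{equation}

Finally, if $Y^1,\dots,Y^N$ are independent and $\mu$ is the average of their laws, then
\begin{equation}\label{lln}
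\E W_1\Big(\avg\delta_{Y^i},\mu\Big)\le\chi_N(1+M_2(\mu)),
\end{equation}
where $\chi_N\to0$ depends only on $d$. Indeed, cutting $[-R,R]^d$ into $n$ cubes of side $h$ bounds the left side by $C(h+M_2(\mu)/R+R\sqrt{n/N})$.

\section{Uniqueness for $N$ players and for the mean field}\label{sec:uniq}

\subsection{The $N$-player game}

The following is the four step scheme of \cite{MPY94}, with measurable terminal data.

\begin{proposition}\label{prop:N}
Let $\Xi,F:\R^n\to\R^n$ be bounded, with $\Xi$ Borel and $F$ Lipschitz. For each initial point, the system
\[
dX=-p\,dt+\eps\,dW,\qquad p_t=\E_t\Big[\Xi(X_T)+\int_t^TF(X_s)\,ds\Big]
\]
has a unique solution. For $t<T$ it satisfies $p_t=U(t,X_t)$, where $U$ is a bounded classical solution of $\partial_tU+\frac\nu2\Delta U-(U\cdot D)U+F=0$.
\end{proposition}

\begin{proof}
First replace $\Xi$ by a Gaussian mollification. Duhamel's formula gives a unique local solution with this terminal value. The maximum principle gives $|U|\le\sup|\Xi|+T\sup|F|$. Duhamel's formula and the singular Gronwall lemma then give
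\[
|DU(t,\cdot)|\le C(T-t)^{-1/2},\qquad |U(t,\cdot)-e^{\nu(T-t)\Delta/2}\Xi|\le C(T-t)^{1/2},
\]
with $C$ independent of the mollification. So the solution is global. By interior parabolic estimates, a subsequence converges to a classical solution that has the same bounds for the original $\Xi$.

If $X$ has bounded drift, its law is absolutely continuous with respect to the driftless law. The second bound and martingale convergence thus give $U(t,X_t)\to\Xi(X_T)$ a.s.\ as $t\uparrow T$. By the first bound, the equation with drift $-U$ has a strong solution, and by It\^o's formula it solves the system. For an arbitrary solution, $R=p-U(t,X)$ satisfies \eqref{lin}, because the terms in $F$ cancel, and $R_t\to0$ as $t\uparrow T$. Hence $\E|R_t|\le C\int_t^T(T-s)^{-1/2}\E|R_s|\,ds$, and $R=0$.
\end{proof}

Thus the game \eqref{cost} has exactly one Nash equilibrium. It is given by $\sigma^i_t=U_i(t,X^1_t,\dots,X^N_t)$, where
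\begin{equation}\label{pde}
\partial_tU_i+\frac\nu2\Delta U_i-\sum_j(U_j\cdot D_{x_j})U_i=0,\qquad
U_i(T,x)=f\Big(\frac1{N-1}\sum_{j\ne i}x_j\Big).
\end{equation}
The construction commutes with permutations of the players, so $U_i=U_j$ on $\{x_i=x_j\}$. For $\nu=0$, the characteristics of \eqref{pde} are the deterministic $N$-player equilibria of \cite{Gra25}. We take ``entropy solution'' of this system to mean a vanishing viscosity limit point.

\subsection{The classical equilibrium}

In the classical mean field equilibrium all players use the same constant control $-a$, where $a=f(y)$ and $y=\bar x-Ta$. At a discontinuity, $f(y)$ is replaced by the convex hull $K$ of the limiting values of $f$. We fix $y,a\in\R^d$ with $y+Ta=\bar x$ and make one global and one local assumption.

\begin{assumption}\label{as:global}
One of the following holds.
\begin{itemize}
\item[(a)] $(f(z)-a)\cdot(z-y)\ge0$ for a.e.\ $z$.
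\item[(b)] $d=1$, $f$ has one-sided limits everywhere, and $y$ is the only minimizer of $z\mapsto\int_0^zf+(z-\bar x)^2/2T$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:local}
There is a compact convex set $K$, with $a$ in its relative interior, whose support function $h_K(z)=\max_{k\in K}k\cdot z$ satisfies
\[
\omega(\varrho):=\operatorname*{ess\,sup}_{|z|\le\varrho}|f(y+z)-Dh_K(z)|\to0\quad\text{as }\varrho\to0 .
\]
\end{assumption}

\begin{remark}\label{rem:examples}
Let $d=1$ and let $f$ have one-sided limits everywhere. The minimizer in (b) is unique for all but countably many $\bar x$. By the Lax--Oleinik formula, $a$ is then the value at $(T,\bar x)$ of the entropy solution of Burgers' equation with initial datum $f$. Minimality gives $f(y-)\le a\le f(y+)$. Assumption \ref{as:local} holds with $K=[f(y-),f(y+)]$, unless $y$ is a jump point and $\bar x=y+Tf(y\pm)$. So both assumptions hold for all but countably many $\bar x$.

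In any dimension, let $f=D\Phi$, where $\Phi$ is a maximum of finitely many affine functions. There is a unique pair $(y,a)$ with $y+Ta=\bar x$ and $a\in K:=\partial\Phi(y)$. Both assumptions hold for $\bar x$ outside a finite union of hyperplanes.
\end{remark}

\subsection{The renormalized game}

Let $\cE$ be the linear span of $K-a$, let $P$ be the orthogonal projection onto $\cE$, and put $\Psi(z)=h_K(z)-a\cdot z$. For $\mu\in\mathscr P_2(\R^d)$ define a probability measure $\pi_\mu$ on $\cE$ and a terminal cost $G$ by
\begin{equation}\label{G}
\begin{gathered}
A_\mu(\theta)=\int\Psi(\theta-x)\,\mu(dx),\qquad
\pi_\mu(d\theta)\propto e^{-A_\mu(\theta)/\nu}\,d\theta,\\
G(x,\mu)=a\cdot x-\int_{\cE}\Psi(\theta-x)\,\pi_\mu(d\theta).
\end{gathered}
\end{equation}
The \emph{renormalized game} is the mean field game
\begin{equation}\label{mfg}
\begin{aligned}
&\partial_tv+\tfrac\nu2\Delta v-\tfrac12|Dv|^2=0,&& v(T,x)=G(x,\mu_T),\\
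&\partial_t\mu-\tfrac\nu2\Delta\mu-\operatorname{div}(\mu Dv)=0,&&\mu_0=m,
\end{aligned}
\end{equation}
where $v$ is the value function in (F1) and $\mu_t$ is the law of the optimal process. If $K=\{a\}$, then $G(x,\mu)=a\cdot x$ and we recover the classical equilibrium. For the hard cap $f=\mathbf 1_{(0,\infty)}$ with $0<\bar x<T$, we have $a=\bar x/T$ and
\[
\nu\,(\log\pi_\mu)'(\theta)=a-\mu((-\infty,\theta)),\qquad \partial_xG(x,\mu)=\pi_\mu((x,\infty)).
\]

In all proofs we replace $X_t$ by $X_t-y-a(T-t)$, and $f$ by $f(y+\cdot)-a$. This preserves the form of \eqref{nash} and of \eqref{mfg}, so \emph{we may assume $\bar x=y=a=0$}. There are then constants $L,c_0,C_0>0$ such that
\begin{gather}
\Psi=\Psi\circ P\text{ is convex and $L$-Lipschitz},\quad\Psi(0)=0,\quad\Psi(z)\ge c_0|Pz|-C_0,\label{H1}\\
|f|\le L,\qquad\Big|f\Big(\frac z{N-1}\Big)-D\Psi(z)\Big|\le\omega(\varrho)\quad\text{for a.e. }|z|\le\varrho(N-1).\label{H2}
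\end{gather}
The next proposition and Section \ref{sec:proof1} use Assumption \ref{as:local} only through \eqref{H1} and \eqref{H2}.

\begin{proposition}\label{prop:mfg}
Fix $\eps$. For every initial time $t\in[0,T]$ and every $m\in\mathscr P_2(\R^d)$, the renormalized game has exactly one equilibrium $(v,\mu)$. The field $\Gamma(t,x,m):=Dv(t,x)$ satisfies $Dv(s,x)=\Gamma(s,x,\mu_s)$ for $s\ge t$. For a constant $\Lambda$ independent of $t$,
\begin{gather}
|\Gamma(t,x,m)-\Gamma(t,x',m')|\le\Lambda\big(|x-x'|+W_1(m,m')\big),\label{lip}\\
|\Gamma(t,x,m)-D_xG(x,m)|\le\Lambda\sqrt{T-t}.\label{end}
\end{gather}
The barycenter of $\mu_s$ moves with velocity $-a$. If $\cE\ne\{0\}$, then $\operatorname{Var}\mu_s>\operatorname{Var}m+d\nu(s-t)$ for $s>t$.
\end{proposition}

\begin{proof}
\emph{Estimates.} Since $|A_\mu-A_{\mu'}|\le LW_1(\mu,\mu')$, we have
\begin{equation}\label{pilip}
\|\pi_\mu-\pi_{\mu'}\|\le4LW_1(\mu,\mu')/\nu .
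\end{equation}
Also $D_xG(x,\mu)=\int_{\cE}D\Psi(z)\pi_\mu(z+Px)\,dz$ and $|D\pi_\mu|\le L\pi_\mu/\nu$. So $D_xG$ is bounded by $L$ and is $L^2/\nu$-Lipschitz in $x$. Let $v,v'$ be the value functions for $G=G(\cdot,\mu)$ and $G'=G(\cdot,\mu')$, and write $\pi=\pi_\mu$, $\pi'=\pi_{\mu'}$. By (F2), their Hessians are bounded by $2L^2/\nu$. Apply \eqref{lin} with $U=Dv'$ along the optimal process for $v$. This gives
\begin{equation}\label{stab}
\sup|Dv-Dv'|\le Le^{2L^2T/\nu}\|\pi-\pi'\| .
\end{equation}

\emph{Existence.} Send $\mu$ to the terminal law of the optimal process for $G(\cdot,\mu)$. By \eqref{pilip} and \eqref{stab}, this map is $W_1$-continuous. It takes values in the convex $W_1$-compact set $\{M_2\le3(M_2(m)+L^2T^2+dT)\}$, so Schauder's theorem applies.

\emph{Uniqueness.} We use the argument of Lasry and Lions. Let $\mu,\mu'$ be terminal laws of equilibria starting from $m,m'$. By the variational formula in (F1), $\int(v'-v)(t,\cdot)\,dm\le\int(G'-G)\,d\mu$. Adding the symmetric inequality and using \eqref{stab},
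\[
\int(G-G')\,d(\mu-\mu')\le\int(v-v')(t,\cdot)\,d(m-m')\le C\|\pi-\pi'\|\,W_1(m,m').
\]
By Fubini's theorem and Pinsker's inequality, the left side equals
\[
-\int(A_\mu-A_{\mu'})\,d(\pi-\pi')=\nu\int\log\frac\pi{\pi'}\,d(\pi-\pi')\ge\nu\|\pi-\pi'\|^2 .
\]
In particular $G$ is Lasry--Lions monotone, and $\|\pi-\pi'\|\le CW_1(m,m')$. This proves uniqueness and, with \eqref{stab}, the bound \eqref{lip}. The restriction of an equilibrium to $[s,T]$ is an equilibrium, so $Dv(s,x)=\Gamma(s,x,\mu_s)$. For \eqref{end}, write $\Gamma(t,x,m)=\E D_xG(Y_T,\mu_T)$ with $Y_t=x$, and note that $\E|Y_T-x|+W_1(\mu_T,m)\le C\sqrt{T-t}$.

\emph{Mean and variance.} Let $Y_s\sim\mu_s$ be the equilibrium process. Then
\[
\E Dv(s,Y_s)=\int D_xG(x,\mu_T)\,d\mu_T=\int DA_{\mu_T}\,d\pi_{\mu_T}=0 .
\]
If $Y'$ is an independent copy of $Y$, then
\[
\frac d{ds}\operatorname{Var}\mu_s=d\nu-\E\big[(Y_s-Y'_s)\cdot(Dv(s,Y_s)-Dv(s,Y'_s))\big].
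\]
Since $G$ is concave in $x$ and mixtures of log-convex functions are log-convex, $v(s,\cdot)$ is concave. If $\cE\ne\{0\}$ it is not affine, because $v(s,x)\le C-c_0|Px|$. For $s>t$ the law $\mu_s$ has full support, so the expectation is strictly negative.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The large population limit}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:global} and \ref{as:local} hold and fix $\eps\in(0,1]$. Let $(X^i,\sigma^i)$ be the Nash equilibrium of \eqref{cost}, and let $(v,\mu)$ be the solution of \eqref{mfg}. Define $Y^i$ by $dY^i=-Dv(t,Y^i)dt+\eps\,dW^i$ and $Y^i_0=x_i$. Then, as $N\to\infty$,
\begin{equation}\label{conv}
\avg\E\Big[\sup_{t\le T}|X^i_t-Y^i_t|+\int_0^T|\sigma^i_t-Dv(t,Y^i_t)|\,dt\Big]\to0,
\end{equation}
and $\E W_1(m^N_t,\mu_t)\to0$ for every $t$. The law of the unnormalized overshoot $P\big(\sum_iX^i_T-(N-1)y\big)$ converges to $\pi_{\mu_T}$ in total variation.

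If $K=\{a\}$, the limit is the classical equilibrium. Otherwise, for every $t>0$, the law $\mu_t$ has the same barycenter as in the classical equilibrium and a strictly larger variance.
\end{theorem}

The same effect occurs for smooth monotone couplings once their slope reaches order $N$, and not before.

\begin{theorem}\label{thm:steep}
Fix $\eps$ and let $\bar x=0$. Let $\Psi\in C^2(\R^d)$ be convex and coercive, with bounded first and second derivatives, $\Psi(0)=0$ and $D\Psi(0)=0$. In the $N$-player game take $f(z)=D\Psi(\lambda_Nz)$ with $\lambda_N>0$. For each such $f$, the classical equilibrium has zero control.
\begin{enumerate}
\item If $\lambda_N=o(N)$, then $\avg\E\int_0^T|\sigma^i_t|\,dt\to0$.
\item If $\lambda_N=N-1$, the convergence statements of Theorem \ref{thm:main} hold, with $G$ defined by \eqref{G} for this $\Psi$, $\cE=\R^d$ and $y=a=0$. The limit is not the classical equilibrium.
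\end{enumerate}
\end{theorem}

\subsection{Vanishing noise}

\begin{theorem}\label{thm:factions}
Let Assumptions \ref{as:global} and \ref{as:local} hold.
\begin{enumerate}
\item Let $Y^\eps$ be the equilibrium process of \eqref{mfg}. Every limit point in law of $(Y^\eps_0,Y^\eps_T)$ as $\eps\to0$ has the form $(\xi,\xi-Tk)$, where $\E k=a$ and, for some $\theta\in\R^d$, the random variable $k$ is a.s.\ a point of $K$ farthest from $(\xi-\theta)/T$. In particular $k$ is an extreme point of $K$. If $m$ is absolutely continuous, the limit point is unique.
\item Let $d=1$, let $f$ be nondecreasing with $f(y-)<a<f(y+)$, and let $m$ have a continuous distribution function $F$. Put
\[
\lambda=\frac{a-f(y-)}{f(y+)-f(y-)},\qquad
k(x)=\begin{cases}f(y+)&\text{if }F(x)<\lambda,\\ f(y-)&\text{otherwise.}\end{cases}
\]
Then for \emph{every} sequence $\eps=\eps_N\to0$, the $N$-player equilibria satisfy
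\[
\avg\E|\Sigma_i-k(x_i)|\to0 .
\]
\end{enumerate}
\end{theorem}

Since $U_i(0,x_1,\dots,x_N)=\E\Sigma_i$ and $\eps_N$ is arbitrary, part (2) applies to the vanishing viscosity limit points of \eqref{pde} at fixed $N$. As $N\to\infty$, a fraction $\lambda$ of their components approach $f(y+)$ and a fraction $1-\lambda$ approach $f(y-)$. Only their average tends to the entropy solution $a$. This is the negative answer to Graber's question. When $K=\{a\}$ the answer is positive: \eqref{eto0} below gives $\E|\Sigma_i-a|\to0$ uniformly in $i$ and $\eps$.

\subsection{Nonlinear costs and statistics}

Now replace \eqref{cost} by
\begin{equation}\label{gencost}
\begin{gathered}
J_i=\E\Big[\int_0^T\Big(\frac12|\alpha^i_t|^2+V(X^i_t)\Big)dt+g(X^i_T)+\Sigma_i\,\ell(X^i_T)\Big],\\
\Sigma_i=\mathbf 1\Big\{\sum_{j\ne i}\psi(X^j_T)>0\Big\}.
\end{gathered}
\end{equation}

\begin{assumption}\label{as:gen}
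The functions $V,g,\ell,\psi:\R^d\to\R$ have bounded Lipschitz gradients, and $D^2\psi$ is bounded and Lipschitz. The function $w:=D\psi\cdot D\ell$ is bounded below by a positive constant.
\end{assumption}

The last condition says that the penalty pushes the statistic down. Differentiating $J_i$ shows that in any open-loop equilibrium
\begin{equation}\label{pont}
\alpha^i_t=-\E_t\Big[Dg(X^i_T)+\Sigma_iD\ell(X^i_T)+\int_t^TDV(X^i_s)\,ds\Big].
\end{equation}
If $V$, $g$ and $g+\ell$ are convex, this condition is sufficient, and Proposition \ref{prop:N} gives a unique equilibrium. We do not need convexity below.

As before let $\sigma^i_t=\E_t\Sigma_i$, and define the mean forecast $r_t=\sum_iw(X^i_t)\sigma^i_t/\sum_iw(X^i_t)$. For $0<r<1$ let $\pi_{\mu,r}$ be the probability measure on $\R$ given by
\[
\pi_{\mu,r}(d\theta)\propto\exp\Big(-\frac{\int w(x)[(\theta-\psi(x))^+-r\theta]\,\mu(dx)}{\nu\int|D\psi|^2d\mu}\Big)d\theta .
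\]
Put $\Pi(x,\mu,r)=\pi_{\mu,r}((\psi(x),\infty))$, and put $\Pi(x,\mu,r)=r$ for $r\in\{0,1\}$.

\begin{theorem}\label{thm:gen}
Let Assumption \ref{as:gen} hold and fix $\eps$. Every sequence of open-loop Nash equilibria of \eqref{gencost} satisfies
\begin{equation}\label{eff}
\lim_{t\uparrow T}\limsup_{N\to\infty}\avg\E\big|\sigma^i_t-\Pi(X^i_t,m^N_t,r_t)\big|=0 .
\end{equation}
Moreover, for every $r\in(0,1)$ there is $t<T$ such that $\liminf_N\avg\E|\sigma^i_t-r|>0$.
\end{theorem}

In the classical model, a binding threshold is described by a common forecast $r\in(0,1)$. Theorem \ref{thm:gen} shows that this never arises as a limit, even along a subsequence. The terminal value $Dg+rD\ell$ of the adjoint state must be replaced by $Dg+\Pi D\ell$. In this generality we do not claim that the equilibria converge.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:steep}}\label{sec:proof1}

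Recall that $\bar x=y=a=0$. Put $M=3(M_2(m)+L^2T^2+dT)+1$. By the law of large numbers, $\Prob(M_2(m^N_t)\le M)\to1$ for each $t$. This limit, and all limits and constants in Sections \ref{sec:bary} and \ref{sec:layer}, are uniform in $\eps\in(0,1]$.

\subsection{The barycenter}\label{sec:bary}

Averaging the Nash system over the players is the starting point of \cite{DFT20,CD26}, and it is ours as well. We have $d\bar X=-\bar\sigma\,dt+\eps\,d\bar W$, where $\bar\sigma$ is a martingale.

\begin{lemma}\label{lem:bary}
For each $t\in[0,T]$, $\bar X_t\to0$ in probability.
\end{lemma}

\begin{proof}
In case (a), $\Sigma_i\cdot(N\bar X_T-X^i_T)\ge0$ for each $i$, so $\E[\bar\Sigma\cdot\bar X_T]\ge-C/N$. By the martingale property,
\begin{equation}\label{L2}
\E\int_0^T|\bar\sigma_t|^2dt=\E\big[\bar\Sigma\cdot(\bar X_0+\eps\bar W_T-\bar X_T)\big]\le L|\bar X_0|+CN^{-1/2}\to0,
\end{equation}
and the claim follows.

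In case (b), fix $\varrho>0$. Let $f_\varrho$ be a mollification at scale $\varrho$ of $z\mapsto\sup_{|z'-z|\le2\varrho}f(z')$. Then $f_\varrho(z)\ge f(z')$ whenever $|z-z'|\le\varrho$, and $f_\varrho\to f$ a.e.\ as $\varrho\to0$. Let $u$ solve the scalar Burgers equation with $\kappa=\nu/N$ and $u(T,\cdot)=f_\varrho$. By (F2), $|\partial_zu|\le\Lambda_N:=C_\varrho N/\nu$.

The process $R=\bar\sigma-u(t,\bar X)$ satisfies $R_T\le0$ outside the event $\mathcal B=\{\max_i|X^i_T|>\varrho(N-1)/2\}$. Since $\max_i|x_i|=O(\sqrt N)$, we have $\Prob(\mathcal B)\le2Ne^{-c_\varrho N^2/\nu}$ for large $N$. By \eqref{lin}, $\E R_t^+\le2Le^{\Lambda_NT}\Prob(\mathcal B)$. Let $dZ=-u(t,Z)dt+\eps\,d\bar W$ with $Z_0=\bar X_0$. Then $\frac d{dt}(Z-\bar X)=u(t,\bar X)-u(t,Z)+R$, so
\[
\E(Z_t-\bar X_t)^+\le2LTe^{2\Lambda_NT}\Prob(\mathcal B)\to0 .
\]
By (F1), $Z$ is a mixture of Brownian bridges of variance $O(\kappa)$, and $Z_T$ has density proportional to $\exp\big(-\kappa^{-1}(\int_0^zf_\varrho+(z-\bar X_0)^2/2T)\big)$. As $N\to\infty$, this law concentrates near the minimizers of $\int_0^zf_\varrho+z^2/2T$. These minimizers tend to $0$ as $\varrho\to0$. Hence the negative part of $\bar X_t$ tends to $0$ in probability. The same argument with the lower envelope of $f$ handles the positive part.
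\end{proof}

\subsection{The terminal layer}\label{sec:layer}

The next lemma is the main tool. It says that a process whose drift is a martingale ends close to a Gibbs law, provided the terminal value of the martingale is nearly a subgradient. No error accumulates over the time interval.

\begin{lemma}\label{lem:layer}
Let $B$ be a Brownian motion in a Euclidean space, and let $p$ be a martingale in the same filtration with $|p|\le L$. Let $\kappa,\tau>0$, a vector $b$ and an $L$-Lipschitz function $A$ be deterministic. Put
\[
\Theta=\tau b-\int_0^\tau p_t\,dt+\sqrt\kappa B_\tau,\qquad
\cA(\theta)=A(\theta)-b\cdot\theta+\frac{|\theta|^2}{2\tau},\qquad q\propto e^{-\cA/\kappa},
\]
and let $\rho$ be the law of $\Theta$. Then there is a random variable $\Theta'$ with law $q$ such that $|\Theta'-\Theta|\le2L\tau$ and
\[
\kappa H(\rho|q)\le\E\big[p_\tau\cdot(\Theta'-\Theta)-A(\Theta')+A(\Theta)\big].
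\]
\end{lemma}

\begin{proof}
Apply (F1) with terminal cost $A$ and starting point $\tau b$. Let $-p'$ be the optimal drift and $\Theta'$ the endpoint. Then $\Theta'$ has law $q$, and $\Theta'-\Theta=\int_0^\tau(p-p')\,dt$. By (F3) and (F1),
\begin{align*}
\kappa H(\rho|q)&=\kappa H(\rho|\gamma_{\tau b})+\E A(\Theta)-v(0,\tau b)\\
&\le\E\Big[\frac12\int_0^\tau(|p|^2-|p'|^2)\,dt+A(\Theta)-A(\Theta')\Big].
\end{align*}
Now $\frac12(|p_t|^2-|p'_t|^2)\le p_t\cdot(p_t-p'_t)$. Under the expectation, the martingale property lets us replace the first factor by $p_\tau$.
\end{proof}

Let $s=T-\delta$, and define
\[
\Theta=P\sum_iX^i_T,\qquad e_i=\Sigma_i-D\Psi(\Theta-X^i_T),\qquad\eta=\avg|X^i_T-X^i_s| .
\]
Note that $\E_s\eta\le C\sqrt\delta$. Conditionally on $\cF_s$, Lemma \ref{lem:layer} applies to $\Theta$ on the space $\cE$, with
\begin{gather*}
\kappa=\nu,\quad\tau=N\delta,\quad b=P\bar X_s/\delta,\quad A=A_{m^N_s},\\
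p_t=P\bar\sigma_{s+t/N},\quad B_t=P\sum_i(W^i_{s+t/N}-W^i_s).
\end{gather*}
Here $\rho$ is the conditional law of $\Theta$. By Lemma \ref{lem:bary}, for fixed $\delta$ we have $b\to0$ in probability, and the event
\[
\Omega_s=\big\{M_2(m^N_s)\le M,\ |\bar X_s|\le\tfrac12\min(c_0,1)\delta\big\}
\]
has probability tending to one. Put $\omega_\delta=\sqrt\delta+\omega((L+2)\delta)$.

\begin{proposition}\label{prop:layer}
There is $C$ such that, for small $\delta$ and $N\ge N(\delta)$, on $\Omega_s$ we have
\[
\nu H(\rho|q)\le C\omega_\delta,\qquad\E_s|\Theta|\le C,\qquad\max_i\E_s|e_i|\le C\omega_\delta .
\]
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the event that $|\sum_{j\ne i}(W^j_T-W^j_s)|>\delta(N-1)$ for some $i$. It is independent of $\cF_s$, and $\Prob(\mathcal B)\le N^{-2}$ for large $N$. On $\Omega_s$ and for large $N$,
\[
\Big|\sum_{j\ne i}X^j_s\Big|\le N\delta/2+\sqrt{NM}\le\delta(N-1).
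\]
Hence $|\sum_{j\ne i}X^j_T|\le(L+2)\delta(N-1)$ on $\Omega_s\setminus\mathcal B$, and there $|e_i|\le\omega_\delta$ by \eqref{H2}. Since always $|e_i|\le2L$, the third bound follows.

The vector $p_\tau-P\bar e$ is a subgradient of the convex function $A_{m^N_T}$ at $\Theta$, and $|A_{m^N_T}-A|\le L\eta$. Lemma \ref{lem:layer} therefore gives
\begin{align*}
\nu H(\rho|q)&\le2L\,\E_s\eta+\E_s\big[|\bar e|\,|\Theta'-\Theta|\big]\\
&\le C\sqrt\delta+\omega_\delta\,\E_s\big[|\Theta|+|\Theta'|\big]+4L^2\delta/N .
\end{align*}
In particular the entropy is finite. On $\Omega_s$, \eqref{H1} and $|b|\le c_0/2$ give $\cA(\theta)-\min\cA\ge\frac{c_0}2|\theta|-C$. By \eqref{conc}, $\E_s|\Theta'|\le C$ and $\E_s|\Theta|\le C(1+\nu H(\rho|q))$. For small $\delta$ the entropy on the right can be absorbed, which proves the first two bounds.
\end{proof}

Since $e_i$ does not depend on $\delta$, we obtain in particular
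\begin{equation}\label{eto0}
\max_i\E|e_i|\to0 .
\end{equation}

\subsection{From the layer to the whole interval}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Constants may now depend on $\eps$. Define
\[
\Delta_N(t)=\avg\E\big|\sigma^i_t-\Gamma(t,X^i_t,m^N_t)\big| .
\]

\emph{Step 1: the forecasts at time $s=T-\delta$.} Write $\pi=\pi_{m^N_s}$. On $\Omega_s$ we have $\pi(\theta)\le Ce^{-c_0|\theta|/\nu}$ and $q\propto\pi\exp((b\cdot\theta-|\theta|^2/2\tau)/\nu)$. Since $b\to0$ and $\tau\to\infty$, it follows that $\E\|q-\pi\|\to0$. Proposition \ref{prop:layer} and Pinsker's inequality give
\begin{equation}\label{tv}
\limsup_N\E\|\rho-\pi\|\le C\omega_\delta^{1/2}.
\end{equation}
For a unit vector $n$ and $h>0$, convexity gives
\[
n\cdot D\Psi(\Theta-X^i_T)\le\frac{\Psi(\Theta-X^i_s+hn)-\Psi(\Theta-X^i_s)}h+\frac{2L}h|X^i_T-X^i_s| .
\]
The quotient is a function of $\Theta$ bounded by $L$. Its integral against $\pi$ is
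\[
h^{-1}\big(G(X^i_s,m^N_s)-G(X^i_s-hn,m^N_s)\big)\le n\cdot D_xG(X^i_s,m^N_s)+Ch .
\]
Take $\E_s$, and then the supremum over a countable dense set of $n$. This gives
\[
|\sigma^i_s-D_xG(X^i_s,m^N_s)|\le Ch+C\sqrt\delta/h+L\|\rho-\pi\|+\E_s|e_i| .
\]
With $h=\delta^{1/4}$, the bounds \eqref{end}, \eqref{eto0} and \eqref{tv} yield
\begin{equation}\label{start}
\limsup_N\Delta_N(T-\delta)\le C\omega_\delta^{1/2}.
\end{equation}

\emph{Step 2: backward induction.} We iterate over short intervals, as in \cite{Del02}. Let $0\le t_2-t_1\le1/(4\Lambda)$. Given $\cF_{t_1}$, let $(\hat v,\hat\mu)$ be the renormalized equilibrium starting from $(t_1,m^N_{t_1})$. Let $\hat Y^i$ be its optimal process driven by $W^i$ with $\hat Y^i_{t_1}=X^i_{t_1}$, and put $\hat\sigma^i_t=D\hat v(t,\hat Y^i_t)=\Gamma(t,\hat Y^i_t,\hat\mu_t)$.

Both $\sigma^i$ and $\hat\sigma^i$ are martingales on $[t_1,t_2]$. So $\avg\E|\sigma^i_t-\hat\sigma^i_t|$ is at most its value $Q$ at $t_2$. In particular
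\[
\Delta_N(t_1)\le Q,\qquad\avg\E|X^i_{t_2}-\hat Y^i_{t_2}|\le(t_2-t_1)Q .
\]
The $\hat Y^i_{t_2}$ are conditionally independent, and the average of their conditional laws is $\hat\mu_{t_2}$. By \eqref{lip} and \eqref{lln},
\[
Q\le\Delta_N(t_2)+2\Lambda(t_2-t_1)Q+C\chi_N .
\]
Thus $\Delta_N(t_1)\le2\Delta_N(t_2)+C\chi_N$. After at most $4\Lambda T+1$ steps we get $\Delta_N(t)\le C(\Delta_N(T-\delta)+\chi_N)$ for $t\le T-\delta$, with $C$ independent of $\delta$. By \eqref{start}, $\Delta_N(t)\to0$ for every $t<T$. As $\Delta_N\le2L$, also $\int_0^T\Delta_N\,dt\to0$.

\emph{Step 3: conclusion.} Since $Dv$ is Lipschitz in $x$, the average of the laws of the $Y^i_t$ is within $CW_1(m^N_0,m)$ of $\mu_t$. Recall that $Dv(t,x)=\Gamma(t,x,\mu_t)$. By \eqref{lip} and \eqref{lln}, the quantity $Q(t)=\avg\E|\sigma^i_t-Dv(t,Y^i_t)|$ satisfies
\[
Q(t)\le\Delta_N(t)+2\Lambda\int_0^tQ+C\big(\chi_N+W_1(m^N_0,m)\big).
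\]
Gronwall's lemma gives $\int_0^TQ\to0$. This implies \eqref{conv} and the convergence of $m^N_t$. By \eqref{pilip}, the total variation distance from the law of $\Theta$ to $\pi_{\mu_T}$ is at most $\E\|\rho-\pi\|+C\E W_1(m^N_s,\mu_T)$. By \eqref{tv}, this tends to zero when $N\to\infty$ and then $\delta\to0$. The last assertions follow from Proposition \ref{prop:mfg}, since the classical equilibrium has variance $\operatorname{Var}m+d\nu t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steep}]
We have $f(z)\cdot z\ge0$ and $|f|\le L$ for every $N$, so \eqref{L2} and Lemma \ref{lem:bary} hold. For (1), combine \eqref{L2} with $|\Sigma_i-\Sigma_j|\le C\lambda_N|X^i_T-X^j_T|/(N-1)$. For (2), conditions \eqref{H1} and \eqref{H2} hold with $\omega=0$. So Proposition \ref{prop:mfg} and the proof above apply unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:factions}}\label{sec:proof2}

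\subsection{The farthest point rule}

We drop the index $\eps$ from $Y,v,\mu$. Let $\theta_\eps$ be the barycenter of $\pi_{\mu_T}$. By \eqref{conc} with $\rho=q=\pi_{\mu_T}$,
\[
\int A_{\mu_T}\,d\pi_{\mu_T}\le\min A_{\mu_T}+2d\nu .
\]
So $\theta_\eps$ is bounded. By Jensen's inequality $G(x,\mu_T)\le-\Psi(\theta_\eps-x)$, and the integral of the gap against $\mu_T$ is at most $2d\nu$. We bound the optimal cost from below by the Cauchy--Schwarz inequality, and from above by using constant controls:
\begin{align*}
\E\Big[\frac{|Y_T-Y_0-\eps W_T|^2}{2T}-\Psi(\theta_\eps-Y_T)\Big]
&\le\E v(0,Y_0)+2d\nu\\
&\le\E\min_z\Big[\frac{|z-Y_0|^2}{2T}-\Psi(\theta_\eps-z)\Big]+C\eps .
\end{align*}
Pass to a subsequence along which $\theta_\eps\to\theta$ and $(Y_0,Y_T)\to(\xi,\zeta)$ in law. The quadratic term on the left is bounded and the second moments are bounded, so the inequality passes to the limit. Hence $\zeta$ a.s.\ minimizes
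\[
z\mapsto\frac{|z-\xi|^2}{2T}-\Psi(\theta-z)=\min_{k\in K}\Big[\frac{|z-\xi|^2}{2T}+k\cdot(z-\theta)\Big].
\]
Minimizing first in $z$, we find $\zeta=\xi-Tk$, where $k$ minimizes $k\cdot(\xi-\theta)-\frac T2|k|^2$ over $K$. Equivalently, $k$ maximizes $|k-(\xi-\theta)/T|$. Proposition \ref{prop:mfg} gives $\E k=0$.

The farthest point of $K$ from $z$ is unique wherever the convex function $z\mapsto\max_{k\in K}(|k|^2-2k\cdot z)$ is differentiable, hence for a.e.\ $z$. So if $m$ is absolutely continuous, $k$ is a function of $\xi$. Consider two limit points, with data $(\theta,k)$ and $(\theta',k')$. Both $k$ and $k'$ minimize $\E[k\cdot\xi-\frac T2|k|^2]$ among centered $K$-valued functions of $\xi$. Hence $k'$ also attains the pointwise minimum for $\theta$, and $k'=k$ a.s. This proves (1).

\subsection{Noise vanishing at an arbitrary rate}

Here $K=[k_-,k_+]$ with $k_-<0<k_+$, and $\lambda=-k_-/(k_+-k_-)$. Write $A_T=A_{m^N_T}$. If $F_T$ is the distribution function of $m^N_T$, then $A_T'=(k_+-k_-)(F_T-\lambda)$ a.e.

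\emph{Step 1: $\Theta$ nearly minimizes $A_T$.} On $\Omega_s$, Proposition \ref{prop:layer} and \eqref{conc} give $\E_s[\cA(\Theta)-\min\cA]\le C(\omega_\delta+\nu)$. There the minimizers of $A$ are bounded, $\E_s|\Theta|\le C$, and $|A_T-A|\le L\eta$. Hence
\[
\E_s[A_T(\Theta)-\min A_T]\le C(\omega_\delta+\nu+|b|+1/\tau)\quad\text{on }\Omega_s .
\]
Letting $N\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{almostmin}
A_T(\Theta)-\min A_T\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: the players repel each other.} Suppose $X^i_t<X^j_t$. Stop the bounded martingale $\sigma^i-\sigma^j$ at the first time after $t$ when $X^i=X^j$, or at $T$. If this time is less than $T$, the stopped value is zero by the symmetry of $U$. Otherwise $X^i_T\le X^j_T$, and $\Sigma_i\ge\Sigma_j$ because $f$ is nondecreasing. Therefore $\sigma^i_t\ge\sigma^j_t$.

Fix $\beta>0$, and choose $h>0$ with $F(x+3h)-F(x)\le\beta/2$ for all $x$. Call player $i$ \emph{steady} if $\eps\sup_{t\le T}|W^i_t|\le h$. The fraction of players who are not steady tends to zero in probability. If $i,j$ are steady and $x_j-x_i\ge3h$, then $X^j-X^i$ has nonnegative drift as long as it is positive. It therefore stays at least $h$ up to time $T$.

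\emph{Step 3: conclusion.} Suppose a steady player $i$ has $F(x_i)\le\lambda-\beta$ and $X^i_T\ge\Theta$. Then every steady $j$ with $x_j\ge x_i+3h$ ends in $[\Theta+h,\infty)$. The distribution function of $m^N_0$ converges uniformly to $F$. So, outside an event of vanishing probability that does not depend on $i$, we have $F_T\le\lambda-\beta/4$ on $(-\infty,\Theta+h)$. This gives
\[
A_T(\Theta)-A_T(\Theta+h)\ge(k_+-k_-)\beta h/4 .
\]
By \eqref{almostmin}, with probability tending to one there is no such player. In the same way, with probability tending to one, every steady player with $F(x_i)\ge\lambda+\beta$ has $X^i_T>\Theta$. For all these players $\Psi'(\Theta-X^i_T)=k(x_i)$. The fraction of players with $|F(x_i)-\lambda|<\beta$ is at most $2\beta+o(1)$. Since $\beta$ is arbitrary, \eqref{eto0} proves (2). \qed

\section{Proof of Theorem \ref{thm:gen}}\label{sec:proof3}

By \eqref{pont} the controls are bounded. Hence $\E_t|X^i_{t'}-X^i_t|^2\le C(t'-t)$, and $\Prob(M_2(m^N_t)\le M)\to1$ uniformly in $t$ for a suitable $M$. Write $\langle\phi\rangle_t=\int\phi\,dm^N_t$, and put
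\[
\varphi=D\psi\cdot Dg-\frac\nu2\Delta\psi,\qquad Z_t=\langle\psi\rangle_t,\qquad
\cM_t=\E_t\Big[\avg\big(\varphi(X^i_T)+\Sigma_iw(X^i_T)\big)\Big].
\]
The functions $\varphi$ and $w$ are bounded and Lipschitz. By \eqref{pont} and It\^o's formula,
\begin{align}
\cM_t&=\langle\varphi\rangle_t+r_t\langle w\rangle_t+O(\sqrt{T-t}),\label{Mr}\\
dZ_t&=-\big(\cM_t+O(\sqrt{T-t})\big)dt+\frac\eps N\sum_iD\psi(X^i_t)\cdot dW^i_t,\label{dZ}
\end{align}
with deterministic constants. The drift of $Z$ is only approximately a martingale, so we can use Lemma \ref{lem:layer} only on an interval that shrinks with $N$. We first show that $r_t$ barely moves on the way to that interval.

\emph{Step 1: intermediate scales.} Let $t=T-\delta$ with $\delta\ge1/N$. Let $\hat r_t$ be the projection onto $[0,1]$ of $(Z_t/\delta-\langle\varphi\rangle_t)/\langle w\rangle_t$. Put $a_t=\langle\varphi\rangle_t+\hat r_t\langle w\rangle_t$ and $z=Z_t-\delta a_t$. If $z>0$ then $\hat r_t=1$, and if $z<0$ then $\hat r_t=0$. Together with the definition of $\Sigma_i$, this gives
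\[
(\Sigma_i-\hat r_t)z\le0,\qquad(\Sigma_i-\hat r_t)\big(NZ_T-\psi(X^i_T)\big)\ge0 .
\]
Hence the bounded variable $Q=\avg w(X^i_t)(\Sigma_i-\hat r_t)$ satisfies $\E[Q(z-Z_T)]\le C/N$. Also $\E|\cM_T-a_t-Q|\le C\sqrt\delta$.

Let $I=\int_t^T(\cM_{t'}-a_t)\,dt'$. Then $|I|\le C\delta$, and by \eqref{dZ},
\[
\E|I-(z-Z_T)|\le C\big(\delta^{3/2}+\sqrt{\delta/N}\big).
\]
Since $\cM$ is a martingale and $1/N\le\sqrt{\delta/N}$,
\[
\E\int_t^T(\cM_{t'}-a_t)^2dt'=\E[(\cM_T-a_t)I]\le C\big(\delta^{3/2}+\sqrt{\delta/N}\big).
\]
The expectation of the integrand is nondecreasing in $t'$. Therefore
\[
\E(\cM_t-a_t)^2+\E(\cM_{T-\delta/2}-\cM_t)^2\le C\big(\sqrt\delta+(N\delta)^{-1/2}\big).
\]
Now fix $\delta$. Choose $\delta_N=2^{-n}\delta\in[N^{-3/4},2N^{-3/4})$ and put $s=T-\delta_N$. Sum the last bound over the scales $2^{-j}\delta$, using orthogonality of martingale increments. This gives $\E(\cM_s-\cM_t)^2\le C(\sqrt\delta+N^{-1/8})$. The same bound at scale $\delta_N$ gives $\E(\cM_s-a_s)^2\to0$. By \eqref{Mr},
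\begin{equation}\label{rfrozen}
\limsup_N\E|\hat r_s-r_t|\le C\delta^{1/4}.
\end{equation}

\emph{Step 2: the layer.} Fix $\beta\in(0,1/4)$. On the compact set $\{M_2\le M\}\times[\beta,1-\beta]$, with the $W_1$ metric on measures, the densities $\pi_{\mu,r}$ are bounded by $Ce^{-c|\theta|}$. By dominated convergence they are continuous in $(\mu,r)$ in total variation. So $\Pi$ is uniformly continuous in $(x,\mu,r)$ when $(\mu,r)$ lies in this set.

Condition on $\cF_s$, and suppose $(m^N_s,\hat r_s)$ lies in this set. Then $Z_s=\delta_Na_s$. Put
\begin{gather*}
\Theta=NZ_s-N\int_s^T\cM_{t'}\,dt'+\eps\sum_iD\psi(X^i_s)\cdot(W^i_T-W^i_s),\\
d_i=NZ_T-\psi(X^i_T)-\big(\Theta-\psi(X^i_s)\big).
\end{gather*}
Then $\Sigma_i=\mathbf 1\{\Theta-\psi(X^i_s)+d_i>0\}$. By \eqref{dZ},
\[
\E_s|d_i|\le C\big(N\delta_N^{3/2}+\sqrt N\delta_N+\sqrt{\delta_N}\big)\le CN^{-1/8}.
\]
Apply Lemma \ref{lem:layer}, with time rescaled as before, taking $\tau=N\delta_N$, $\kappa=\nu\langle|D\psi|^2\rangle_s$, $b=a_s$, $p=\cM$, and
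\[
A(\theta)=\langle\varphi\rangle_s\theta+\big\langle w(\theta-\psi)^+\big\rangle_s .
\]
Assumption \ref{as:gen} bounds $\kappa$ below. Convexity of the positive part gives
\[
\Sigma_i(\Theta'-\Theta)\le(\Theta'-\psi(X^i_s))^+-(\Theta-\psi(X^i_s))^++2|d_i| .
\]
Moreover $\E_s|\cM_T-\langle\varphi\rangle_s-\avg w(X^i_s)\Sigma_i|\le C\sqrt{\delta_N}$ and $|\Theta'-\Theta|\le C\tau$. Hence
\[
H(\rho|q)\le C\big(N^{-1/8}+\tau\sqrt{\delta_N}\big)\le CN^{-1/8}.
\]
Here $q\propto e^{-\theta^2/2\kappa\tau}\pi_{m^N_s,\hat r_s}$ and $\tau\to\infty$, so $\|\rho-\pi_{m^N_s,\hat r_s}\|\to0$. The latter measure has bounded density and $\E_s|d_i|\to0$. Therefore, uniformly in $i$ and on the conditioning event,
\begin{equation}\label{ats}
\sigma^i_s=\Pi(X^i_s,m^N_s,\hat r_s)+o(1).
\end{equation}

\emph{Step 3: proof of \eqref{eff}.} Write $\Pi^i=\Pi(X^i_t,m^N_t,r_t)$ and $\mathcal D=\{2\beta\le r_t\le1-2\beta\}\in\cF_t$. By the martingale property,
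\[
\E[\mathbf 1_{\mathcal D}|\sigma^i_t-\Pi^i|]\le\E[\mathbf 1_{\mathcal D}|\sigma^i_s-\Pi^i|].
\]
By \eqref{rfrozen}, \eqref{ats} and the uniform continuity of $\Pi$, the right side tends to zero, uniformly in $i$, when $N\to\infty$ and then $\delta\to0$.

The derivative of the density $\pi_{\mu,r}$ has integral zero, which means $\int w(x)(\Pi(x,\mu,r)-r)\,\mu(dx)=0$. So the families $(\sigma^i_t)$ and $(\Pi^i)$ both take values in $[0,1]$ and have $w$-weighted average $r_t$. Outside $\mathcal D$ this forces $\avg|\sigma^i_t-\Pi^i|\le C\beta$. Letting $\beta\to0$ proves \eqref{eff}.

\emph{Step 4: there is no common forecast.} Let $\mathcal S(\mu)=\iint\min(|\psi(x)-\psi(x')|,1)\,d\mu\,d\mu$. For $t\ge T/2$ and small $h$, put $\zeta_i=W^i_t-W^i_{t-h}$. Taylor's formula gives
\[
\big|\psi(X^i_t)-\psi(X^i_{t-h})-\eps D\psi(X^i_{t-h})\cdot\zeta_i\big|\le C(h+|\zeta_i|^2).
\]
Given $\cF_{t-h}$, the Gaussian terms are independent, with variances at least $ch$. By the law of large numbers, $\mathcal S(m^N_t)\ge c'\sqrt h-Ch$ with probability tending to one. Fix $h$ so that this lower bound is a number $c_1>0$.

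Let $r\in(0,1)$. Since $\pi_{\mu,r}$ has a positive density, $\Pi(x,\mu,r)$ is a strictly decreasing function of $\psi(x)$. So the continuous function $\mu\mapsto\int|\Pi(x,\mu,r)-r|\,d\mu$ has a positive lower bound $c_2$ on the compact set $\{M_2\le M,\ \mathcal S\ge c_1\}$. Choose $t\in[T/2,T)$ such that the $\limsup$ in \eqref{eff} is at most $c_2/2$. Suppose $\avg\E|\sigma^i_t-r|\to0$ along a subsequence. Then $r_t\to r$ in probability, and along this subsequence
\[
c_2\le\limsup\E\int|\Pi(x,m^N_t,r)-r|\,dm^N_t\le c_2/2,
\]
which is a contradiction. \qed

\section{Conclusion}\label{sec:conclusion}

For the games \eqref{cost} under our assumptions, the classical equilibrium correctly predicts the barycenter of a large population. Inside a rarefaction fan it does not predict what the individual players do, and the renormalized game \eqref{mfg} does. The factions that appear in \cite{Gra25} as an anomaly are, at an upward jump, what a trembling hand selects.

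Several questions remain open. For the games \eqref{gencost} we have found the effective terminal condition, but we do not know whether it determines a unique limit. We have not treated closed-loop equilibria, or games in which a player is included in her own average. Since each player stays pivotal, these may well have other limits. Finally, in dimension $d\ge2$ we obtain the farthest point rule only when $N\to\infty$ before $\eps\to0$, and we do not know whether the limits commute.

\end{document}
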